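\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\R}{{\mathbb{R}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{\LARGE \bf
Global Bifurcation Diagram and a Sharp Convergence Criterion\\ for a Two-Task Threshold Decision-Making Model
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the model of Amorim, Santos, Park, Franci and Leonard, in which an agent's opinion about two spatial tasks is coupled to its motion. Their analysis identifies a pitchfork bifurcation near the neutral state. For hyperbolic tangent saturation, a fixed waypoint in the workspace and arbitrary positive gains, we determine the entire equilibrium diagram of an unbiased agent. Two critical ratios of coupling to damping separate four types of diagram, with up to seven equilibria. The pitchfork normal forms hold globally exactly when the ratio is below the second critical value. We also find the largest coupling weight for which all trajectories converge for every damping, attention and constant input. Above it, some choices of these parameters give periodic orbits. Up to it, and for attention above its critical value, we obtain the exact task switching thresholds, also for patches at unequal distances.
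\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

An agent with a bistable internal state can make decisions by threshold: it keeps its task until an input removes the equilibrium that represents that task. To rely on this mechanism, a designer must know which other equilibria exist and whether the agent reaches any of them. Both questions are global.

We study them for the model of Amorim, Santos, Park, Franci and Leonard \cite{amorim}, which couples the nonlinear opinion dynamics (NOD) of \cite{bizyaeva} to the position of an agent moving between two patches. The main result of that work, \cite[Theorem 3.2]{amorim}, describes the equilibria of an unbiased agent near the neutral state and the critical attention as a quintic pitchfork or one of its unfoldings. It does not say how far this description extends, and it does not address the convergence of trajectories.

Related work has considered other feedback loops. Pitchfork and Hopf bifurcations from the neutral state of a coupled opinion and environment model are found in \cite{couthures}. NOD is extended to a circle of options in \cite{circle}, and a subcritical bifurcation is used for hysteretic commitment in \cite{sinhmar}. In \cite{thota}, a softmax form of NOD is coupled to motion among many tasks. There the bifurcation analysis concerns the opinion equation under a static bias, and the coupled system is simulated. We know of no global analysis of the model in \cite{amorim}.

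We make four contributions, all for $\tanh$ saturation, a fixed waypoint and a constant input. First, we classify the equilibrium diagram of an unbiased agent for all admissible parameters (Theorem~\ref{thm:main}). This extends \cite[Theorem 3.2]{amorim} from a neighborhood of one point to all opinions and attentions, and shows exactly when its normal forms are globally valid. Second, we give a necessary and sufficient condition for all trajectories to converge for every damping, attention and input (Theorem~\ref{thm:conv}). Third, under this condition and above the critical attention, we find the exact switching threshold (Theorem~\ref{thm:threshold}). Fourth, we treat patches at unequal distances, a case of the non-symmetric problem raised in \cite{amorim}. Along the way we correct a coefficient in \cite[Theorem 3.2]{amorim} and the dependence on speed stated in \cite[Proposition 3.5]{amorim}.

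Section~\ref{sec:model} recalls the model. Section~\ref{sec:analysis} contains the global analysis. Section~\ref{sec:application} draws consequences for task allocation, and Section~\ref{sec:discussion} lists what remains open.

\section{COUPLED OPINION AND PHYSICAL DYNAMICS}
\label{sec:model}

We state the model in Section~\ref{sub:model} and rewrite it in coordinates suited to a global analysis in Section~\ref{sub:reduction}.

\subsection{The Two-Task Model}
\label{sub:model}

The agent has an opinion $z\in\R$, whose sign indicates the preferred task, and a position $x\in\R$. The dynamics of \cite{amorim} are
\begin{subequations}\label{eq:model}
\begin{align}
\dot z&=-dz+u\tanh z+b-K_z\eta(z)(z-x),\\
\dot x&=K_x(1-\eta(z))(\bar x(z)-x)-\eta(z)(x-z),
\end{align}
\end{subequations}
where $\bar x(z)=\rho\tanh(kz)$ and $\eta(z)=e^{-z^2/(2\sigma^2)}$. Here $d$ is the damping, $u$ the attention, $b$ the input, $K_z$ the coupling weight and $K_x$ the velocity gain. The waypoint is at distance $\rho$ from the center line of a workspace of half-width $1$. Throughout, the parameters are constant and satisfy
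\begin{equation}\label{eq:standing}
d,u,K_x,K_z,k,\sigma>0,\qquad 0<\rho\le1,\qquad b\in\R .
\end{equation}
We take the opinion saturation to be $\tanh$. This is the choice in the simulations of \cite{amorim}, and the cubic coefficient computed there corresponds to it.

Let $z_0$ be the largest solution of $\bar x(z)=z$. Then $z_0=0$ if $k\rho\le1$, and $0<z_0<1$ otherwise. By concavity, $\bar x(z)>z$ on the \emph{inner region} $(0,z_0)$ and $\bar x(z)<z$ on the \emph{outer region} $(z_0,\infty)$.

\subsection{Nullcline Coordinates}
\label{sub:reduction}

Define the following real-analytic functions of $z$, where a prime denotes $d/dz$:
\begin{align*}
D&=\eta+K_x(1-\eta),\quad \theta=\eta/D,\quad w=\eta(1-\theta),\\
X&=\theta z+(1-\theta)\bar x,\qquad \Delta=1+K_z\theta X',\\
G&=u\tanh z-dz+b-K_zw\,(z-\bar x).
\end{align*}
With $\xi=x-X(z)$ we have $\dot x=-D\xi$, and \eqref{eq:model} becomes
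\begin{subequations}\label{eq:xi}
\begin{align}
\dot z&=G+K_z\eta\,\xi,\\
\dot\xi&=-D\xi-X'\dot z=-D\Delta\,\xi-X'G.
\end{align}
\end{subequations}
The equilibria are the points $(z,X(z))$ with $G(z)=0$. The bifurcation problem $g$ of \cite{amorim} is the value of $\dot x$ on the curve $\dot z=0$, so $g=G/(K_z\theta)$.

For $b=0$ we have $G=(u-U(z))\tanh z$, where
\begin{gather*}
U=dC+K_zP,\qquad P=w\chi C,\\
C=z\coth z,\qquad \chi=1-\bar x(z)/z
\end{gather*}
are even and analytic. The bifurcation diagram therefore consists of the line $z=0$ and the curve $u=U(z)$, which meet at $u=d$. For $z>0$,
\begin{equation}\label{eq:Uprime}
U'=d\,C'\,(1-\kappa Q),\quad \kappa:=\frac{K_z}{d},\quad Q:=-\frac{P'}{C'} .
\end{equation}
Since $C'>0$, the critical points of $U$ are the solutions of $Q=1/\kappa$. The function $Q$ depends only on $(K_x,k,\sigma,\rho)$.

\section{GLOBAL ANALYSIS OF DECISION-MAKING BEHAVIOR}
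\label{sec:analysis}

Section~\ref{sub:diagram} determines the shape of $Q$, and with it the bifurcation diagram. Section~\ref{sub:conv} treats convergence, and Section~\ref{sub:threshold} treats switching.

\subsection{The Complete Bifurcation Diagram}
\label{sub:diagram}

We begin by extending \cite[Lemma 3.1]{amorim} from the neutral state to any equilibrium.

\begin{lemma}\label{lem:stab} (Linear Stability)
An equilibrium of \eqref{eq:model} is a saddle if $G'>0$ there. It is exponentially stable if $G'<0$ and $\Delta\ge0$ there. Moreover, $\Delta>1$ on $[-z_0,z_0]$.
\end{lemma}

\begin{proof}
The Jacobian of \eqref{eq:xi} at an equilibrium is $J=\big[\begin{smallmatrix}G'&K_z\eta\\-X'G'&-D\Delta\end{smallmatrix}\big]$. Hence
\begin{equation}\label{eq:trdet}
\det J=-DG',\qquad \Tr J=G'-D\Delta,
\end{equation}
which gives the first two claims. The even function
\begin{equation}\label{eq:Xprime}
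X'=\theta+(1-\theta)\bar x'+\theta'(z-\bar x)
\end{equation}
is positive on $[0,z_0]$, because $\theta'\le0$ and $z\le\bar x$ there.
\end{proof}

To study $Q$, we use the variables $\tau=z^2$ and $s=\alpha\tau$, where $\alpha=1/(2\sigma^2)$. Subscripts $\tau$ and $s$ denote derivatives. We write $\tau_0=z_0^2$ and $s_0=\alpha\tau_0$. The classical partial fraction expansions of $\coth$ and $\tanh$ give
\begin{align*}
C&=1+\sum_{n\ge1}\frac{2\tau}{\tau+n^2\pi^2},\\
\chi&=1-\sum_{n\ge1}\frac{2k\rho}{k^2\tau+(n-\frac12)^2\pi^2}.
\end{align*}
Differentiating term by term, we find for $\tau\ge0$ that
\begin{gather}
F_\tau>0,\ \ F_{\tau\tau}<0,\ \ F_{\tau\tau\tau}>0\quad\text{for } F\in\{C,\chi\},\label{eq:signs}\\
\frac{C_\tau}{C}\le\frac13,\quad -\frac{C_{\tau\tau}}{C_\tau}\le\frac2{\pi^2},\quad (\log C_\tau)_{\tau\tau}\ge0.\label{eq:Cbounds}
\end{gather}
The last inequality holds because $C_\tau=\sum_n 2n^2\pi^2(\tau+n^2\pi^2)^{-2}$ is a sum of log-convex functions. We also need
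\begin{equation}\label{eq:eps}
\varepsilon(z):=\frac{\tau C_\tau}{C}=\frac12-\frac{z}{\sinh2z}=\sum_{n\ge1}\frac{\tanh^{2n}z}{4n^2-1}.
\end{equation}
The series follows from $2z/\sinh 2z=(1-p^2)\operatorname{artanh}(p)/p$ with $p=\tanh z$.

\begin{lemma}\label{lem:w} (Shape of the Coupling)
For $s>0$ let $\ell(s)=-w_s/w$. Then:

(i) $\ell_s>0$, and $\ell$ increases from $-\infty$ to $1$;

(ii) $(s\ell)_s>0$, and $s\ell\to-1$ as $s\to0$;

(iii) $\ell\,\ell_{ss}\le\ell_s^2$ wherever $\ell>0$.
\end{lemma}

\begin{proof}
Put $v=e^s-1$ and $\gamma=K_x^{-1/2}$. Then $w=e^{-s}v/(v+\gamma^2)$ and
\[
\ell=\frac{e^s}{v+\gamma^2}-\frac1v=\frac{(v-\gamma)(v+\gamma)}{v(v+\gamma^2)}.
\]
Writing $\ell=\frac{v}{v+\gamma^2}-\frac{\gamma^2}{v(v+\gamma^2)}$ gives (i).

With $c=1-\gamma^2<1$ we have $s\ell=s/(1-ce^{-s})-s/v$. The derivative of the first term has the sign of $1-c(1+s)e^{-s}>0$, and $s/v$ decreases from $1$. This gives (ii).

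For (iii), let $v>\gamma$ and $F(a)=(v+a)^{-2}$, which is convex and decreasing for $a>-v$. Since $(\log(v+a))_{ss}=e^s(a-1)F(a)$,
\begin{align*}
e^{-s}(\log\ell)_{ss}={}&\big[F(0)+(1-\gamma^2)F(\gamma^2)\big]\\
&-\big[F(-\gamma)+F(\gamma)\big]\\
&-\gamma\big[F(-\gamma)-F(\gamma)\big].
\end{align*}
The first bracket is less than $2F(0)$, the second is at least $2F(0)$, and the third is positive. Thus $(\log\ell)_{ss}<0$.
\end{proof}

The first critical ratio is
\begin{equation}\label{eq:kappa1}
\kappa_1=\frac{2\sigma^2}{3K_x(k\rho-1)}\ \text{ if }k\rho>1,
\end{equation}
and $\kappa_1=\infty$ if $k\rho\le1$.

\begin{lemma}\label{lem:inner} (Inner Region)
Let $k\rho>1$. Then $Q(0^+)=1/\kappa_1$, and there is $z_a\in(0,z_0)$ such that $Q'<0$ on $(0,z_a]$, $Q(z_a)=0$, and $Q<0$ on $(z_a,z_0]$.
\end{lemma}

\begin{proof}
On $(0,z_0)$ put $\phi=-\chi>0$ and $r=z/\bar x(z)$. The function $r=C(kz)/(k\rho)$ is increasing, with values in $(0,1)$. From $1+\phi=1/r$ we get $\tau\phi_\tau/\phi=-\varepsilon(kz)/(1-r)$. Hence $Q=(w\phi C)_\tau/C_\tau$ factors as $Q=AB$, where
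\[
A=\frac w\tau\,\frac{\phi\,C}{C_\tau}>0,\qquad
B=-s\ell(s)+\varepsilon(z)-\frac{\varepsilon(kz)}{1-r}.
\]
We show that both factors have negative derivative.

By Lemma~\ref{lem:w}(ii), $(\log(w/\tau))_\tau=-(s\ell+1)/\tau<0$. By \eqref{eq:signs}, $\phi$ is convex in $\tau$. It vanishes at $\tau_0<1$, so $\phi_\tau/\phi\le-1/(\tau_0-\tau)<-1$. With \eqref{eq:Cbounds} this gives
\[
(\log A)_\tau<-1+\tfrac13+\tfrac2{\pi^2}<0 .
\]

For $B$, note that $\varepsilon(z)_\tau=C_\tau/C+\tau(C_\tau/C)_\tau\le1/3$. On the other hand, \eqref{eq:eps} gives
\begin{align*}
\frac{\varepsilon(kz)}{1-r}={}&\varepsilon(kz)\Big(1+r+\frac{r^3}{1-r}\Big)\\
&+\frac{\tau}{\rho^2}\sum_{n\ge1}\frac{\tanh^{2n-2}(kz)}{4n^2-1},
\end{align*}
where the second term is $\varepsilon(kz)r^2$. The first term is increasing. Because $\rho\le1$, the second is $\tau$ times an increasing function that is at least $1/3$, so its $\tau$-derivative is at least $1/3$. Therefore $B_\tau\le-\alpha(s\ell)_s<0$.

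Since $B(0^+)=1$ and $B\to-\infty$ as $z\uparrow z_0$, $B$ has a unique zero $z_a$. On $(0,z_a]$ we have $Q_\tau=A_\tau B+AB_\tau<0$, and on $(z_a,z_0)$ we have $Q<0$. At $z_0$, $Q=-w\chi_\tau C/C_\tau<0$. Finally, $Q(0^+)=A(0^+)=3\alpha K_x(k\rho-1)=1/\kappa_1$.
\end{proof}

\begin{lemma}\label{lem:outer} (Outer Region)
There is $z_b>z_0$ such that $Q<0$ on $(z_0,z_b)$ and $Q(z_b)=0$, while on $(z_b,\infty)$
\begin{equation}\label{eq:Qouter}
0<Q<(3\alpha+2s)e^{-s},\qquad(\log Q)_{\tau\tau}<0 .
\end{equation}
\end{lemma}

\begin{proof}
For $\tau>\tau_0$ we have $P>0$ and $Q=PL/C_\tau$, where
\begin{gather*}
L:=-(\log P)_\tau=\lambda-M,\\
\lambda=\alpha\,\ell(\alpha\tau),\qquad M=\chi_\tau/\chi+C_\tau/C .
\end{gather*}
If $F>0$ has the signs in \eqref{eq:signs}, then $m=F_\tau/F$ satisfies $m>0$, $m_\tau=F_{\tau\tau}/F-m^2<0$ and
\[
m_{\tau\tau}=F_{\tau\tau\tau}/F-3mF_{\tau\tau}/F+2m^3>0 .
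\]
Thus $M>0$, $M_\tau<0$ and $M_{\tau\tau}>0$. By Lemma~\ref{lem:w}(i), $L_\tau>\lambda_\tau>0$.

As $\tau\downarrow\tau_0$ we have $L\to-\infty$, because $\chi_\tau/\chi\to\infty$ if $\tau_0>0$ and $\lambda\to-\infty$ if $\tau_0=0$. Concavity of $\chi$ and $C$ gives $M\le2/(\tau-\tau_0)$, so $L\to\alpha$ as $\tau\to\infty$. Hence $L$, and with it $Q$, has a unique zero $z_b$ and changes sign there from negative to positive.

For $z>z_b$ we have $0<L<\lambda$, and Lemma~\ref{lem:w}(iii) gives
\[
LL_{\tau\tau}\le L\lambda_{\tau\tau}\le\lambda\max\{\lambda_{\tau\tau},0\}\le\lambda_\tau^2<L_\tau^2 .
\]
So $(\log L)_{\tau\tau}<0$. By \eqref{eq:Cbounds},
\[
(\log Q)_{\tau\tau}=-L_\tau+(\log L)_{\tau\tau}-(\log C_\tau)_{\tau\tau}<0 .
\]
Finally, $\sinh 2z\ge2z(1+2\tau/3)$ and \eqref{eq:eps} give $C/C_\tau\le3+2\tau$. Together with $w<e^{-s}$, $\chi<1$ and $L<\alpha$, this gives the upper bound on $Q$.
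\end{proof}

By Lemma~\ref{lem:outer}, $Q$ has exactly one critical point in $(z_b,\infty)$, a nondegenerate maximum. The second critical ratio is
\begin{equation}\label{eq:kappa2}
\kappa_2=\Big(\max_{z>z_0}Q(z)\Big)^{-1}\in(0,\infty).
\end{equation}
Both $\kappa_1$ and $\kappa_2$ depend only on $(K_x,k,\sigma,\rho)$.

Following \cite{gs}, we call $g$ and $N$ \emph{strongly equivalent} if $g(z,u)=\Sigma(z,u)N(Z(z,u),u)$ for smooth $\Sigma>0$ and $Z$ with $\partial Z/\partial z>0$. We call the equivalence \emph{global} if it holds for all $z\in\R$ and $u>0$ and each $Z(\cdot,u)$ maps onto $\R$.

\begin{theorem}\label{thm:main} (Global Decision-Making Bifurcation)
Assume \eqref{eq:standing} and $b=0$, and let $\kappa=K_z/d$.

(i) If $\kappa\le\kappa_1$, then $U'>0$ on $(0,z_0]$ and the pitchfork at $(z,u)=(0,d)$ is supercritical. It is cubic for $\kappa<\kappa_1$ and quintic for $\kappa=\kappa_1$. If $\kappa>\kappa_1$, the pitchfork is subcritical and $U$ has exactly one critical point $z_1$ in $(0,z_0]$. This is a nondegenerate minimum, with value $u_1<d$.

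(ii) If $\kappa<\kappa_2$, then $U'>0$ on $(z_0,\infty)$. If $\kappa=\kappa_2$, the same holds except at one hysteresis point, where $U'=U''=0<U'''$. If $\kappa>\kappa_2$, then $U$ has exactly two critical points $z_2<z_3$ in $(z_0,\infty)$. They are a nondegenerate maximum and minimum, with values $u_2>u_3>d$.

(iii) There is exactly one equilibrium for $u\le d$ and there are exactly three for $u>d$, with the following exceptions. If $\kappa>\kappa_1$, there are five for $u_1<u<d$ and three for $u\in\{u_1,d\}$. If $\kappa>\kappa_2$, there are seven for $u_3<u<u_2$ and five for $u\in\{u_2,u_3\}$.

(iv) The problem $g$ is globally strongly equivalent to
\[
N=\begin{cases}
(u-d)Z-Z^3,&\kappa<\kappa_1,\\
(u-d)Z-Z^5,&\kappa=\kappa_1,\\
(u-d)Z+2\sqrt{d-u_1}\,Z^3-Z^5,&\kappa>\kappa_1,
\end{cases}
\]
if and only if $\kappa<\kappa_2$. In that case $\Sigma$ and $Z$ can be chosen analytic and independent of $u$, with $\Sigma$ even and $Z$ odd.
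\end{theorem}

\begin{proof}
(i) The claims about critical points follow from \eqref{eq:Uprime} and Lemma~\ref{lem:inner}, since $U''=-K_zC'Q'$ at a critical point. For the type of pitchfork, expand
\begin{align*}
C&=1+\tau/3-\tau^2/45+O(\tau^3),\\
w&=K_xs-K_x(K_x+\tfrac12)s^2+O(s^3),\\
\chi&=1-k\rho+\rho k^3\tau/3+O(\tau^2).
\end{align*}
This gives $U=d+c_2z^2+c_4z^4+O(z^6)$ with
\begin{equation}\label{eq:c2}
c_2=\frac d3-\frac{K_zK_x(k\rho-1)}{2\sigma^2},
\end{equation}
which has the sign of $\kappa_1-\kappa$. When $\kappa=\kappa_1$,
\[
\frac{c_4}{d}=\frac{2K_x+1}{12\sigma^2}+\frac{\rho k^3}{9(k\rho-1)}-\frac2{15}>\frac34-\frac2{15}>0 .
\]
Here we used $\rho\le1$ and $m^3/(m-1)\ge27/4$ for $m=k\rho>1$.

(ii) By Lemma~\ref{lem:outer}, the equation $Q=1/\kappa$ has no root in $(z_0,\infty)$ if $\kappa<\kappa_2$, one double root if $\kappa=\kappa_2$, and two simple roots if $\kappa>\kappa_2$. Now apply \eqref{eq:Uprime}. The critical values exceed $d$ because $U>dC>d$ on $(z_0,\infty)$.

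(iii) We have $U(0)=d$ and $U\to\infty$ as $z\to\infty$. Parts (i) and (ii) list all intervals of monotonicity of $U$, and so give the number $n$ of positive solutions of $U(z)=u$. The number of equilibria is $2n+1$.

(iv) Let $\kappa<\kappa_2$. Define $Z=\sgn(z)(U-d)^{1/2}$ if $\kappa<\kappa_1$, and $Z=\sgn(z)(U-d)^{1/4}$ if $\kappa=\kappa_1$. Since $c_2>0$, respectively $c_2=0<c_4$, $Z$ is analytic with $Z'(0)>0$.

If $\kappa>\kappa_1$, put $\mu=\sqrt{d-u_1}$ and
\[
Y=\mu+\sgn(|z|-z_1)\sqrt{U-u_1}.
\]
The even function $Y$ is analytic, because the minima of $U$ at $\pm z_1$ are nondegenerate. It satisfies $Y(0)=0$, $Y''(0)=-c_2/\mu>0$ and $Y'>0$ for $z>0$. So $Z=\sgn(z)\sqrt Y$ is analytic with $Z'(0)>0$, and
\[
U=u_1+(Z^2-\mu)^2=d-2\mu Z^2+Z^4 .
\]

In all three cases $Z$ is odd and onto $\R$, and $Z'>0$ by (i) and (ii). Also $N(Z,u)=Z\,(u-U)$. Hence $g=\Sigma N(Z,u)$ with $\Sigma=\tanh z/(K_z\theta Z)$, which is even, analytic and positive.

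If $\kappa\ge\kappa_2$, then by (ii) $g(\cdot,u)$ has a multiple zero for some $u>d$. Strong equivalence preserves this property. For $u>d$, all real zeros of each $N(\cdot,u)$ are simple, so no global equivalence exists.
\end{proof}

The local statement in (i) is \cite[Theorem 3.2]{amorim}, with one correction. By \eqref{eq:c2},
\[
g_{zzz}(0,d)=-2d/K_z-3K_x(1-k\rho)/\sigma^2 ,
\]
whereas \cite{amorim} has $\sigma$ in place of $\sigma^2$. Part (i) also shows that a subcritical branch turns around exactly once in the inner region, however far $\kappa$ is from $\kappa_1$. The folds in (ii) are not visible to the local theory, yet they appear for every $(K_x,k,\sigma,\rho)$ once $K_z/d$ is large enough.

\subsection{Global Convergence and the Onset of Oscillations}
\label{sub:conv}

Multiplying $d$, $u$, $b$ and $K_z$ by a common factor leaves the equilibria unchanged, but by \eqref{eq:trdet} it can change their stability. We therefore need a third critical value,
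\[
K_H=\sup\{K\ge0:\ 1+K\theta X'\ge0\text{ on }\R\}.
\]
It depends only on $(K_x,k,\sigma,\rho)$. It may be infinite, and it is positive by Proposition~\ref{prop:bounds} below. By definition, $\Delta\ge0$ on $\R$ if and only if $K_z\le K_H$.

\begin{theorem}\label{thm:conv} (Sharp Criterion for Convergence)
Assume \eqref{eq:standing}.

(i) Suppose that either (a) $K_z\le K_H$, or (b) $k\rho>1$ and $u\tanh z_0+|b|\le dz_0$. Then every trajectory of \eqref{eq:model} converges to an equilibrium. Every equilibrium at which $G$ changes sign from positive to negative is asymptotically stable.

(ii) If $K_z>K_H$, there are $u>d>0$ and $b\in\R$ for which \eqref{eq:model} has a nonconstant periodic orbit. One can take $b=0$ if $\Delta(z_*)<0\le Q(z_*)$ for some $z_*>z_0$.

In particular, all trajectories converge for all $(d,u,b)$ if and only if $K_z\le K_H$.
\end{theorem}

\begin{proof}
(i) Let $m_*=\max\{1,(u+|b|)/d\}$ in case (a) and $m_*=z_0$ in case (b). For $m>m_*$ we have $\bar x(m)<m$ and $u\tanh m+|b|<dm$. In case (b) the latter holds because $(u\tanh m+|b|)/m$ is strictly decreasing.

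Consider the square $[-m,m]^2$ in the $(z,x)$ plane. On the side $z=m$, \eqref{eq:model} gives $\dot z<0$. On the side $x=m$ we have $\dot x=D(X-m)<0$, since $X(0)=0$ and otherwise $X$ is a proper convex combination of $z\le m$ and $\bar x(z)<m$. The other two sides are analogous. The vector field thus points strictly into each of these squares. So every trajectory is bounded in forward time and has its $\omega$-limit set in $[-m_*,m_*]^2$. This square lies in an open strip on which $\Delta\ge0$, by hypothesis in case (a) and by Lemma~\ref{lem:stab} in case (b).

Define the $C^1$ function
\begin{equation}\label{eq:V}
V=\frac{\xi^2}{2}-\int_0^z\frac{|X'(\zeta)|\,G(\zeta)}{K_z\eta(\zeta)}\,d\zeta .
\end{equation}
Using the first expression for $\dot\xi$ in \eqref{eq:xi} where $X'\ge0$, and the second where $X'<0$, we obtain
\[
\dot V=\begin{cases}
-D\xi^2-X'\dot z^2/(K_z\eta),&X'\ge0,\\
-D\Delta\xi^2-|X'|G^2/(K_z\eta),&X'<0 .
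\end{cases}
\]
Hence $\dot V\le0$ on the strip, and $\dot V=0$ there implies $X'G=0$.

By LaSalle's invariance principle \cite{khalil}, the $\omega$-limit set of a trajectory consists of orbits on which $\dot V=0$. The function $X'G$ is analytic and not identically zero, so its zeros are isolated. Thus $z$ is constant on each such orbit. Then $\xi=-G/(K_z\eta)$ is constant too, and the orbit is an equilibrium. Equilibria are isolated and the $\omega$-limit set is connected, so the trajectory converges.

If $G$ changes sign from positive to negative at an equilibrium, then $V$ has a strict local minimum there, because the zeros of $X'$ are isolated. The equilibrium is therefore stable. As it is isolated and all trajectories converge, it is asymptotically stable.

(ii) We use the Hopf theorem \cite[Theorem 3.4.2]{gh} in the following form. Suppose that, in a smooth one-parameter planar family, a pair of nonreal eigenvalues of an equilibrium crosses the imaginary axis with nonzero speed. Then every neighborhood of the crossing value contains a parameter with a nonconstant periodic orbit.

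Choose $z_*>z_0$ with $\Delta(z_*)<0$. All functions below are evaluated at $z_*$. For each $u$, choose $b$ so that $G=0$. Then $G'=u/\cosh^2z_*-d-c_*$, where $c_*$ does not depend on $(d,u,b)$. By \eqref{eq:trdet}, the trace crosses zero with nonzero speed at
\[
u=(d+c_*+D\Delta)\cosh^2z_* ,
\]
which exceeds $d$ if $d$ is large. There $\det J=-D^2\Delta>0$, so the Hopf theorem applies.

If also $Q\ge0$, take $b=0$ and $u=dC+K_zP>d$, and use $d$ as the parameter. Then $G=0$, and $G'=-(d-K_zQ)\,C'\tanh z_*$ by \eqref{eq:Uprime}. The trace crosses zero with nonzero speed at $d=K_zQ-D\Delta/(C'\tanh z_*)>0$, where again $\det J>0$.
\end{proof}

Where $X'$ has a fixed sign, \eqref{eq:V} is an energy of the kind classically used for Li\'enard equations \cite{khalil}. The absolute value joins the energies for the two signs into one function.

The last hypothesis in (ii) can be met, so even an unbiased agent can oscillate. Take $K_x=1$, $K_z=19$ and $z_*=2\sigma$, and let $\rho\to0$. Then $\Delta(z_*)\to1-57e^{-4}<0$. The function $L$ in the proof of Lemma~\ref{lem:outer} satisfies $z_*^2L(z_*)\to2\ell(2)-\varepsilon(z_*)$, which is positive because $\ell(2)>1/2>\varepsilon(z_*)$. So $\Delta(z_*)<0<Q(z_*)$ for small $\rho$.

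For $K_z\le K_H$, Lemma~\ref{lem:stab} assigns stability to the arcs in Theorem~\ref{thm:main}. Since $G'=-U'\tanh z$ at a nonzero equilibrium, the arcs in $z>0$ with $U'>0$ are exponentially stable and those with $U'<0$ consist of saddles. The conditions $\kappa<\kappa_2$ and $K_z\le K_H$ can be checked by hand with the next result.

\begin{proposition}\label{prop:bounds} (Explicit Bounds)
Under \eqref{eq:standing},
\[
\kappa_2\ge\frac{e^{s_0}}{3\alpha+2+2s_0},\qquad
K_H\ge\frac{\min\{1,K_x\}^2e^{2s_0}}{1+2s_0}.
\]
\end{proposition}

\begin{proof}
The first bound follows from \eqref{eq:Qouter}, since $(3\alpha+2+2s)e^{-s}$ is decreasing. For the second it suffices to consider $z>z_0$. There \eqref{eq:Xprime} gives $X'\ge\theta+z\theta'$. From $\theta=1/(1+K_x(e^s-1))$ we get
\[
-z\theta'/\theta=2sK_xe^s\theta\le\frac{2se^s}{e^s-1}\le2(1+s).
\]
Hence $-\theta X'\le(1+2s)\theta^2\le(1+2s)e^{-2s}/\min\{1,K_x\}^2$, and the last expression is decreasing in $s$.
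\end{proof}

\subsection{Exact Switching Thresholds}
\label{sub:threshold}

In \cite{amorim}, the switching thresholds are studied through normal forms for $u$ near $d$. We now identify them for every $u>d$. Let $G_0$ denote $G$ with $b=0$, and set
\begin{equation}\label{eq:beta}
\beta=\max_{z\ge0}G_0(z).
\end{equation}
The maximum exists and is positive, because $G_0(0)=0$, $G_0'(0)=u-d>0$ and $G_0\to-\infty$ as $z\to\infty$.

\begin{theorem}\label{thm:threshold} (Global Threshold Decision-Making)
Assume \eqref{eq:standing} and $u>d$.

(i) Let $K_z\le K_H$. If $|b|<\beta$, there is an asymptotically stable equilibrium with $z>0$ and another with $z<0$. If $|b|>\beta$, every trajectory converges to an equilibrium at which $z$ and $x$ have the sign of $b$. If also $\kappa\le\kappa_2$, this equilibrium is unique and globally asymptotically stable.

(ii) The number $\beta$ is strictly increasing in $u$ and in $\rho$. It is strictly decreasing in $K_x$ if $k\rho\le1$. It is strictly increasing in $K_x$ if $k\rho>1$ and $u\le d\cosh^2z_0$.
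\end{theorem}

\begin{proof}
(i) If $b>-\beta$, then $G$ is positive at a maximizer in \eqref{eq:beta} and tends to $-\infty$. So it changes sign from positive to negative at some $z>0$, and Theorem~\ref{thm:conv} applies. Likewise, $b<\beta$ gives an asymptotically stable equilibrium with $z<0$.

If $b>\beta$, then $G\ge b-\beta>0$ for $z\le0$. All equilibria then have $z>0$ and $x=X(z)>0$, and they solve $(U(z)-u)\tanh z=b$. For $\kappa\le\kappa_2$, Theorem~\ref{thm:main} shows that $\{z>0:U(z)>u\}$ is a half-line on which $U$ is increasing. The solution is therefore unique, and Theorem~\ref{thm:conv} gives the remaining claims. The case $b<-\beta$ is symmetric.

(ii) A change of parameter that strictly increases $G_0$ at a maximizer strictly increases $\beta$. Maximizers are positive, which settles $u$ and $\rho$. For $z>0$, $w$ is strictly increasing in $K_x$. Hence $G_0(z)$ strictly increases with $K_x$ in the inner region and strictly decreases in the outer region. If $k\rho\le1$, every maximizer is in the outer region.

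If $k\rho>1$ and $u\le d\cosh^2z_0$, then $u\tanh z-dz$ decreases on $[z_0,\infty)$, so $G_0(z)<G_0(z_0)$ for $z>z_0$. Moreover,
\[
G_0'(z_0)\le-K_zw(z_0)\,(1-\bar x'(z_0))<0 .
\]
Thus every maximizer is in the inner region.
\end{proof}

\section{IMPLICATIONS FOR TASK ALLOCATION}
\label{sec:application}

We apply these results to a robot that travels toward a fixed waypoint under a constant input.

\paragraph{Certifying a Design}
The trash collection example of \cite{amorim} uses $d=1$, $K_z=2$, $k=10$ and $\sigma=0.1$. For $0.5\le\rho\le1$ we have $z_0>0.49$ and $s_0>12$. If also $K_x\ge0.1$, then \eqref{eq:kappa1} and Proposition~\ref{prop:bounds} give
\[
\kappa_1\le1/60,\qquad\kappa_2>900,\qquad K_H>10^7 .
\]
For these robots the unbiased diagram is globally a subcritical pitchfork with a quintic stabilizing term. Every trajectory converges, for any attention and any constant input.

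\paragraph{Two Levels of Commitment}
The inner fold and the outer pair of folds may each be present or absent, and all four combinations occur. Varying $\kappa$ in the example above gives three of them, and $k\rho\le1$ with $\kappa>\kappa_2$ gives the fourth. If $K_z\le K_H$, $d<K_z/\kappa_2$ and $u_3<u<u_2$, an unbiased robot has exactly four stable equilibria. Each task then has a weakly and a strongly committed state.

\paragraph{Dependence on Speed}
It is stated in \cite[Proposition 3.5]{amorim} that lowering $K_x$ enlarges the bistable region. Theorem~\ref{thm:threshold} shows that $\beta$ behaves this way when $k\rho\le1$. For the values $d=1$, $u=1.1$, $k=10$ and $\rho=0.5$ in \cite[Fig.~3]{amorim}, however, $d\cosh^2z_0>1.24>u$. There the faster robot has the larger threshold. This statement concerns constant inputs, and does not determine which robot switches first when inputs and waypoints change over time.

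\paragraph{Non-Symmetric Patches}
Let the two waypoints be at distances $\rho_+,\rho_-\in(0,1]$, so that $\bar x(z)=\rho_\pm\tanh(kz)$ for $\pm z\ge0$.

\begin{proposition}\label{prop:asym} (Unequal Distances)
For $b=0$, Theorem~\ref{thm:main}(i)--(ii) with $\rho=\rho_\pm$ describe the branch of equilibria in $\pm z>0$ as a function of $|z|$. If $K_z\le\min\{K_H(\rho_+),K_H(\rho_-)\}$, every trajectory converges for every $b$. If in addition $u>d$, both tasks have an asymptotically stable equilibrium for
\[
-\beta(\rho_+)<b<\beta(\rho_-).
\]
For $b$ outside the closure of this interval, every trajectory then converges to an equilibrium at which $z$ has the sign of $b$.
\end{proposition}

\begin{proof}
In \eqref{eq:model}, $\bar x$ is multiplied by $1-\eta=O(z^2)$, so the vector field, $X$ and $G$ are $C^2$. On each side of $z=0$ they agree with those of a symmetric model. This proves the first claim. It also shows that the zeros of $X'G$ are isolated, and that $\Delta\ge0$ under the bound on $K_z$. The proof of Theorem~\ref{thm:conv}(i), case (a), now applies unchanged. So do the sign arguments for Theorem~\ref{thm:threshold}(i), with $\max_{z\ge0}G_0=\beta(\rho_+)$ and $\min_{z\le0}G_0=-\beta(\rho_-)$.
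\end{proof}

Both branches still leave the neutral state at $u=d$, but one can be subcritical while the other is supercritical. By Theorem~\ref{thm:threshold}(ii), leaving the more distant patch requires the larger input.

\section{DISCUSSION AND OPEN PROBLEMS}
\label{sec:discussion}

For $\tanh$ saturation and a fixed waypoint, the ratios $\kappa_1$ and $\kappa_2$ determine the type of the unbiased equilibrium diagram, and $K_H$ determines whether convergence is guaranteed for all $(d,u,b)$. We have not counted the equilibria for $0<|b|\le\beta$, nor determined the number or stability of the periodic orbits when $K_z>K_H$. Other saturations, time-varying inputs and waypoints, and more than two tasks also remain to be treated.

\end{document}
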